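# A COMPARISON PROOF OF THE CONTINUITY CORRECTION FOR OPTIMAL STOPPING BOUNDARIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lai, Yao and AitSahlia showed that a suitably initialized random walk scheme with time step $\delta$ computes the value of a one-sided Brownian optimal stopping problem to within $O(\delta)$, and displaces its boundary by $\rho\sqrt\delta+o(\sqrt\delta)$, where $\rho$ is a ladder height constant. We give a short proof by comparison arguments. As in their theorem, the payoff satisfies smoothness, growth and nondegeneracy conditions, the increments have an exponential moment and zero third moment, and the scheme starts before the horizon. The boundary need only be bounded and locally Lipschitz. The boundary formula is proved at every step of length $\delta$ after the first $|\log\delta|$ steps. We show that it can fail at a shorter final step, which the original statement allows.

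*Keywords:* Optimal stopping; free boundary; random walk; comparison function; ladder height

2020 Mathematics Subject Classification: Primary 60G40; Secondary 60G50, 65M15

## 1. Introduction

Chernoff [2] found that, when a Brownian stopping problem is replaced by one for a normal random walk with time step $\delta$, the optimal boundary moves into the continuation region by a multiple of $\sqrt\delta$. His analysis rests on a model problem with quadratic payoff, which Chernoff and Petkau [3] studied for two-point increments and Hogan [8] for general increments. For continuation below the boundary, the correction is

$$b_\delta(t)=b(t)-\rho\sqrt\delta+o(\sqrt\delta),\qquad \rho=\frac{\mathrm E S_{\tau_+}^2}{2\,\mathrm E S_{\tau_+}},\tag{1.1}$$

where $S_{\tau_+}$ is the first strict ascending ladder height of the standardized walk. Lai, Yao and AitSahlia [12, Theorem 3.1] established (1.1) for general payoffs and a suitably initialized scheme, together with an $O(\delta)$ bound for the error in the value function.

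The proof in [12] uses van Moerbeke's boundary regularity theory [17], continuity of the fifth space derivative of the value function up to the boundary, the theorems of Chernoff and Hogan, and tail estimates for first passage times. These enter a simultaneous induction on three estimates, over blocks whose number of steps is a power of $1/\delta$. We know of no other proof of the general theorem. Related work treats particular problems. Dupuis and Wang [5] consider discrete sampling in a perpetual problem, Howison [9] derives the correction for Bermudan puts by matched asymptotics, and Lamberton [13] bounds the binomial error for American puts by $1/n$ times a power of $\log n$. Elton [6] and Vecer [18] obtain finer expansions for the coin-tossing $S_n/n$ problem.

In this paper we bound the value error first and deduce (1.1) from that bound. The value error is controlled by two explicit comparison functions. They tolerate a fourth derivative that grows like the reciprocal of the distance to the boundary, and this much regularity follows from a direct heat kernel estimate. An $O(\delta)$ value error then places the rescaled scheme within a bounded distance of a stationary solution of Chernoff's recursion. We show that any such bounded perturbation has little effect on the boundary after a *fixed* number of steps. None of the ingredients of [12] listed above is needed, and one of its smoothness hypotheses can be dropped. Apart from textbook facts, we quote only two moment bounds, both stated in Section 3.1.

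Several of the tools are borrowed. The stationary solution appears as a limit in [3] for two-point increments and in [12, Lemma 3.6(i)] in general, and we compute it with Lorden's integral of the overshoot [14]. Lamberton [13] and Keener [11] also work with the one-step error of a Brownian value function along a random walk. Comparison functions are standard for finite difference schemes [15, Chapter 6]. Trapping a solution between translates of a stationary profile is familiar from the theory of travelling fronts [7].

Section 2 proves the regularity we need. Section 3 states and proves the theorem, with the Taylor expansions deferred to Appendix A.

## 2. The value function near the stopping boundary

Fix $\widetilde T<T<T^*$. Let $g$ be a Borel function on $\mathbb R\times[\widetilde T,T^*]$ that is $C^{2,1}$ for $t<T^*$, and put $G=g_t+\frac12g_{xx}$. For a Brownian motion $B$, let $\mathrm E_{x,t}$ denote expectation given $B_t=x$, and define

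$$v(x,t)=\sup_{t\le\tau\le T^*}\mathrm E_{x,t}\,g(B_\tau,\tau),\qquad w=v-g,\tag{2.1}$$

the supremum being over stopping times. The letter $C$ denotes constants that depend only on the data of the problem and may change from line to line. We assume the following.

**(A1)** The continuation region $\{w>0\}$ is $\mathcal R=\{(x,t):x<b(t),\ \widetilde T\le t<T^*\}$, where $b$ is bounded and is Lipschitz on compact subintervals of $[\widetilde T,T^*)$.

**(A2)** For $t<T^*$, $|g|+|G|\le Ce^{C|x|}$. The limit $g(x,T^*-)$ exists and is at most $g(x,T^*)$. For some $\alpha'''>0$, $|g(x,T^*)|\le C(e^{-\alpha'''x}+e^{Cx})$.

**(A3)** For some $\xi>0$, the derivatives $g_{xxx}$, $g_{xt}$, $g_{tt}$ exist and are bounded on the strip $\{|x-b(t)|<\xi,\ t<T^*\}$.

**(A4)** $a(t):=-G(b(t),t)>0$ for $\widetilde T\le t\le T$.

The hypotheses of [12, Theorem 3.1] imply these. In the numbering of that paper, (A1) follows from (2.2) and (2.4); (A2) from (2.3), (3.6), (3.7) and $g_*\ge0$; (A3) from (2.3); and (A4) is (3.5). Its condition (2.5) will not be used.

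There is a constant $L$ such that, for $t\in[\widetilde T,T]$, $0\le u<T^*-t$ and $y\in\mathbb R$,

$$|b(t+u)-b(t)|\le Lu,\qquad |G(b(t)-y,t+u)+a(t)|\le C(|y|+\sqrt u)e^{C|y|}.\tag{2.2}$$

The first bound follows from (A1). The second follows from (A2) unless $|y|+\sqrt u$ is small. In that case (A3) shows that $G$ is Lipschitz in $x$ and that $g_t$ is Lipschitz in $t$. Moreover, $g_{xx}$ changes by $O(\sqrt u)$ in time $u$, because it is within $O(\sqrt u)$ of the difference quotient of $g_x$ with step $\sqrt u$, and $g_x$ changes by $O(u)$.

### 2.1. The early exercise representation

We use two standard facts [16, Chapters I and III]. The first is the dynamic programming identity $\sup_{\tau\ge s}\mathrm E_{x,t}\,g(B_\tau,\tau)=\mathrm E_{x,t}\,v(B_s,s)$ for $s\ge t$. The second is that $v$ is smooth in $\mathcal R$ and satisfies $v_t+\frac12v_{xx}=0$ there.

Write $H_uf(x)=\mathrm Ef(x+\sqrt uZ)$, with $Z$ standard normal. The next formula is well known [1], [10], [12]. We include a proof that does not require smooth fit.

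**Lemma 2.1.** *For $\widetilde T\le t<T^*$,*

$$v(\cdot,t)=H_{T^*-t}\,g(\cdot,T^*)-\int_0^{T^*-t}H_u\big[(G\mathbf 1_{\mathcal R^c})(\cdot,t+u)\big]\,du.\tag{2.3}$$

*Proof.* For $s\le s'<T^*$, Itô's formula and (A2) give

$$g(x,s)\le\mathrm E_{x,s}\Big[g(B_{s'},s')+\int_s^{s'}|G(B_u,u)|\,du\Big].$$

Letting $s'\uparrow T^*$ and using $g(\cdot,T^*-)\le g(\cdot,T^*)$ extends this to $s'=T^*$. Hence, starting from $(x,s)$, replacing a stopping time $\tau$ by $\tau\vee(s+\varepsilon)$ loses at most $C\varepsilon e^{C|x|}$. By the dynamic programming identity,

$$\Lambda_\varepsilon(x,s):=\varepsilon^{-1}\{H_\varepsilon v(\cdot,s+\varepsilon)(x)-v(x,s)\}\in[-Ce^{C|x|},0].$$

Off the curve $x=b(s)$, the function $v$ is $C^{2,1}$, so $\Lambda_\varepsilon\to G\mathbf 1_{\mathcal R^c}$ locally uniformly there.

Take $\varepsilon=(T^*-t)/n$, and let $[s]$ be the last point of $t+\varepsilon\mathbb Z$ not exceeding $s$. Telescoping gives

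$$\mathrm E_{x,t}\,g(B_{T^*},T^*)-v(x,t)=\mathrm E_{x,t}\int_t^{T^*}\Lambda_\varepsilon(B_{[s]},[s])\,ds.$$

Since $B_s\ne b(s)$ almost surely for each $s>t$, dominated convergence yields (2.3). ∎

### 2.2. Quadratic growth and derivative bounds

Let $q(y)=(y^+)^2$. The proof of the next lemma freezes the source term in (2.3) at a boundary point, as in the classical Schauder estimates.

**Lemma 2.2.** *Write $d=b(t)-x$. The following hold uniformly in $t\in[\widetilde T,T]$.*

(a) *As $d\to0$, $w(x,t)=a(t)q(d)+O(|d|^3\log(1/|d|))$.*

(b) *For $d>0$, $|\partial_x^jv(x,t)|$ is at most $Ce^{\alpha'''d}$ if $j=0,1,2$, and at most $C(d^{-1}+e^{\alpha'''d})$ if $j=3,4$.*

*Proof.* Fix $t$, and put $a=a(t)$, $U=T^*-t$ and $F(y)=v(b(t)-y,t)-aq(y)$. Since $\frac12q''=\mathbf 1_{(0,\infty)}$, we have $q=H_Uq-U+\int_0^UH_u\mathbf 1_{(-\infty,0]}\,du$. Subtracting $a$ times this identity from (2.3) gives

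$$F=H_UF_*+\int_0^UH_uk_u\,du,\tag{2.4}$$

where

$$\begin{aligned}F_*(y)&=g(b(t)-y,T^*)-aq(y)+aU,\\ k_u(y)&=-G(b(t)-y,t+u)\mathbf 1_{\{y\le b(t)-b(t+u)\}}-a\mathbf 1_{\{y\le0\}}.\end{aligned}$$

Differentiation of the normal density shows that

$$|(H_uf)^{(j)}|\le Cu^{-j/2}H_{2u}|f|,\qquad 0\le j\le4.\tag{2.5}$$

Since $U\ge T^*-T$, it follows from (A2) that $H_UF_*$ and its first four derivatives are $O(e^{\alpha'''y})$ for $y\ge-2$.

By (2.2), $k_u(y)=0$ for $y>Lu$, and

$$|k_u(y)|\le C\mathbf 1_{\{|y|\le Lu\}}+C(|y|+\sqrt u)e^{C|y|}.$$

Therefore $m_u:=H_{2u}|k_u|$ satisfies

$$m_u(y)\le C(|y|+\sqrt u)\qquad\text{for }|y|\le2.\tag{2.6}$$

To prove (b), note that $(d-y)^2\ge y^2+\frac12d^2-2L^2u^2$ when $d>0$ and $y\le Lu$. Inserting this in the kernel of $H_{2u}$ gives

$$m_u(d)\le Ce^{-d^2/(8u)}m_u(0)\le C\sqrt u\,e^{-d^2/(8u)}.$$

By (2.5), the $j$th derivative at $d$ of the integral in (2.4) is bounded by $C\int_0^Uu^{(1-j)/2}e^{-d^2/(8u)}\,du$. This is $O(1)$ for $j\le2$ and $O(1/d)$ for $j=3,4$, which proves (b).

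In (a), both $w$ and $q$ vanish when $d\le0$. For small $d>0$, consider the third difference

$$\nabla f=f(d)-3f(0)+3f(-d)-f(-2d).$$

The function $F(y)-g(b(t)-y,t)$ vanishes for $y\le0$, so its third difference is exactly $w(x,t)-ad^2$. The third differences of $g(b(t)-\cdot,t)$ and $H_UF_*$ are $O(d^3)$. By (2.5) with $j=0,3$ and by (2.6),

$$\int_0^U|\nabla H_uk_u|\,du\le C\int_0^U(d+\sqrt u)\min(1,d^3u^{-3/2})\,du\le Cd^3\log(1/d).$$

This proves (a). ∎

## 3. The corrected random walk approximation

We now describe the scheme of [12]. Suppose that we are given a number $\beta_\delta$ and a Borel function $v_\delta(\cdot,T)$ such that, for some $\alpha'>0$ and all $x$,

$$\beta_\delta=b(T)+O(\sqrt\delta),\qquad |v_\delta(x,T)-v(x,T)|\le C\delta e^{\alpha'(b(T)-x)^+}.\tag{3.1}$$

Let $S_n=X_1+\dots+X_n$, $S_0=0$, where the $X_i$ are independent copies of a random variable $X$ satisfying

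$$\mathrm EX=\mathrm EX^3=0,\qquad\mathrm EX^2=1,\qquad\mathrm Ee^{\alpha''|X|}<\infty\ \text{ for some }\alpha''>0.\tag{3.2}$$

Put $\tau_+=\inf\{n:S_n>0\}$ and define $\rho$ as in (1.1).

Let $t_i=T-i\delta$ for $0\le i<K_\delta$, and let $t_{K_\delta}=\widetilde T$, where $0<t_{K_\delta-1}-\widetilde T\le\delta$. Call step $i$ *full* if $t_{i-1}-t_i=\delta$. Only the last step can fail to be full. Throughout, $\delta$ is small and

$$h=\sqrt\delta,\qquad\ell=|\log\delta|,\qquad Qf(x)=\mathrm Ef(x+hX).$$

The *window* at step $i$ is the interval $J_i=\{x:|x-b_\delta(t_{i-1})|<h\ell\}$. For $1\le i\le K_\delta$, set

$$v_\delta(x,t_i)=\begin{cases}g(x,t_i)&\text{to the right of }J_i,\\ \max\{g(x,t_i),\,Qv_\delta(\cdot,t_{i-1})(x)\}&\text{in }J_i,\\ Qv_\delta(\cdot,t_{i-1})(x)&\text{to the left of }J_i.\end{cases}\tag{3.3}$$

Here $b_\delta(t_i)=\beta_\delta$ for $0\le i<\ell$, and for $i\ge\ell$,

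$$b_\delta(t_i)=\inf\{x\in J_i:\ g(x,t_i)\ge Qv_\delta(\cdot,t_{i-1})(x)\},\tag{3.4}$$

with $b_\delta(t_i)=b_\delta(t_{i-1})$ if this set is empty.

**Theorem 3.1.** *Assume (A1)–(A4), (3.1) and (3.2), and let $\alpha=\max(\alpha',\alpha''')$. Then, as $\delta\to0$,*

$$\sup_{1\le i\le K_\delta,\ x\in\mathbb R}e^{-\alpha(b(t_i)-x)^+}|v_\delta(x,t_i)-v(x,t_i)|=O(\delta),\tag{3.5}$$

*and, uniformly over the full steps $i$ with $\ell\le i\le K_\delta$,*

$$b_\delta(t_i)=b(t_i)-\rho\sqrt\delta+o(\sqrt\delta).\tag{3.6}$$

**Remark 3.1.** In [12], (3.6) is asserted at $i=K_\delta$ even when the last step is short. That case must be excluded, as the following argument shows.

Take any data satisfying the hypotheses of [12], such as the payoff $(T^*-t)x$ of [12, Section 5] with exact initial values. Let $\delta\to0$ through values for which the last step has length $\delta/2$. At $x=b(\widetilde T)-(\rho+1)h$, the difference $Qv_\delta(\cdot,t_{K_\delta-1})(x)-g(x,\widetilde T)$ is $O(\delta)$, by (3.5) and Lemma 3.3 below.

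Now add $\kappa(x^2-t)$ to $g$ and to $v_\delta(\cdot,T)$. This preserves the hypotheses, $b$, and $b_\delta$ at all earlier steps, but it adds $\kappa\delta/2$ to the difference. For a sufficiently negative constant $\kappa$, we obtain $b_\delta(\widetilde T)\le b(\widetilde T)-(\rho+1)\sqrt\delta$. When $(T-\widetilde T)/\delta$ is an integer, no step is excluded from (3.6).

### 3.1. Overshoots and a stationary solution

Near the boundary, with distance measured in units of $h$, a step of the scheme will be approximated by the operator

$$\Gamma f=(\mathcal Pf-1)^+,\qquad\text{where }\mathcal Pf(z)=\mathrm Ef(z-X).$$

We first exhibit a fixed point of $\Gamma$. For real $y$, let $R_y=S_{\tau(y)}-y$, where $\tau(y)=\inf\{n\ge0:S_n>y\}$. Thus $R_y=-y$ for $y<0$.

Chow and Lai [4, Theorem 1] showed that $\mathrm ES_{\tau_+}^3<\infty$ for a nondegenerate zero-mean walk with $\mathrm E(X^+)^4<\infty$. Lorden's inequality [14], applied to the ladder heights, gives

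$$\sup_{y\ge0}\mathrm ER_y^2\le\frac{4\,\mathrm ES_{\tau_+}^3}{3\,\mathrm ES_{\tau_+}}<\infty.\tag{3.7}$$

Define

$$W(z)=z^2-\mathrm E(R_{z-\rho}-\rho)^2.$$

**Lemma 3.1.** *The function $W$ is continuous, vanishes on $(-\infty,\rho]$, and is strictly increasing on $[\rho,\infty)$. The difference $W-q$ is bounded. Moreover, $\mathcal PW=W+1$ on $[\rho,\infty)$ and $\mathcal PW<1$ on $(-\infty,\rho)$, so that $\Gamma W=W$.*

*Proof.* By definition $W(z)=0$ for $z<\rho$, and (3.7) then shows that $W-q$ is bounded.

Let $y\ge0$, and let $Y_1,\dots,Y_\nu$ be the successive ladder heights needed to pass $y$. The graph of $u\mapsto R_u$ on $[0,\infty)$ consists of right triangles with legs $Y_k$. Hence

$$2\int_0^yR_u\,du=\sum_{k\le\nu}Y_k^2-R_y^2.$$

By Wald's identity, the sum has mean $\mathrm E\nu\,\mathrm EY_1^2=2\rho(y+\mathrm ER_y)$. Substituting in the definition of $W$ gives

$$W(\rho+y)=y^2+2\int_0^y\mathrm ER_u\,du.$$

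This proves continuity and strict monotonicity.

For $z\ge\rho$, conditioning on $X_1$ shows that $z\mapsto\mathrm E(R_{z-\rho}-\rho)^2$ is unchanged by $\mathcal P$ at $z$. Since $\mathrm E(z-X)^2=z^2+1$, we get $\mathcal PW(z)=W(z)+1$. For $z<\rho$, we have $W(z-X)\le W(\rho-X)$, with strict inequality when $X<0$. Therefore $\mathcal PW(z)<\mathcal PW(\rho)=1$. ∎

### 3.2. Bounded perturbations of the stationary solution

The operator $\Gamma$ preserves order, commutes with translations, and satisfies

$$|\Gamma f-\Gamma\tilde f|\le\mathcal P|f-\tilde f|.\tag{3.8}$$

These properties give the next lemma. Its special case $f=q$ is Hogan's limit theorem [8] for walks satisfying (3.2).

**Lemma 3.2.** *Let $A,\varepsilon>0$. There is a $\gamma>0$ such that, for all sufficiently large $n$ and simultaneously for all Borel $f$ with $|f-W|\le A$,*

$$\mathcal P\Gamma^nf\le1-\gamma\ \text{ on }(-\infty,\rho-\varepsilon],\qquad\mathcal P\Gamma^nf\ge1+\gamma\ \text{ on }[\rho+\varepsilon,\infty).$$

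*Proof.* Put $W_n^\pm=\Gamma^n(W\pm A)$. These functions are nondecreasing, they lie within $A$ of $W$, and $W_n^-\le\Gamma^nf\le W_n^+$. By dominated convergence, $W_n^+(-\infty)=(A-n)^+$.

Fix an integer $k\ge A$ and a number $s>0$, and let

$$\phi=\big(W_k^+-W(\cdot+s)\big)^++\big(W(\cdot-s)-W_k^-\big)^+.$$

This function is bounded and tends to $0$ at $-\infty$. It vanishes for large $z$, because $W(z+s)-W(z)\to\infty$. By the central limit theorem, $\mathcal P^n\phi(z)=\mathrm E\phi(z-S_n)\to0$ for every $z$.

Translates of $W$ are fixed by $\Gamma$. Monotonicity and (3.8) therefore give, by induction on $n\ge0$,

$$W(\cdot-s)-\mathcal P^n\phi\le W_{k+n}^-\le W_{k+n}^+\le W(\cdot+s)+\mathcal P^n\phi.$$

Letting $n\to\infty$ and then $s\to0$ shows that $W_n^\pm\to W$ pointwise. By bounded convergence, $\mathcal PW_n^\pm\to\mathcal PW$ pointwise. Since $\mathcal PW(\rho-\varepsilon)<1<\mathcal PW(\rho+\varepsilon)$ and the functions $\mathcal PW_n^\pm$ are nondecreasing, the lemma follows. ∎

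### 3.3. Proof of Theorem 3.1

Put $\eta=h\ell^2$ and $c=\alpha''/2$. Large increments can be discarded, because (3.2) gives

$$\mathrm E\big[e^{c|X|};\,|X|>\ell^2/2\big]\le Ce^{-c\ell^2/2}=O(\delta^p)\quad\text{for every }p.\tag{3.9}$$

When considering a point $x$ at step $i$, we write

$$d=b(t_i)-x,\qquad z=d/h,\qquad D=d+2\eta.$$

The one-step error of $v$ is $r_i=Qv(\cdot,t_{i-1})-v(\cdot,t_i)$. The following consequences of Lemma 2.2 and Taylor's formula are proved in Appendix A.

**Lemma 3.3.** (a) *Let $s,t\in[\widetilde T,T]$ with $|s-t|\le\ell\delta$, and let $x=b(t)-hy$ with $|y|\le2\ell^2$. Then, uniformly,*

$$\begin{aligned}w(x,s)&=\delta a(t)q(y)+O(\delta^{3/2}\ell^7),\\ Qg(\cdot,s+\delta)(x)-g(x,s)&=-\delta a(t)+O(\delta^{3/2}\ell^7)\qquad\text{if }s+\delta\le T.\end{aligned}$$

(b) *There is a constant $C_0$ such that, if step $i$ is full and $d>-\eta$, then*

$$-C_0\delta e^{-cz}-C_0\delta^2\omega\le r_i(x)\le C_0\delta^2\omega,\qquad\omega:=D^{-5/4}+e^{\alpha d}.\tag{3.10}$$

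(c) *At any step, $|r_i(x)|\le C\delta e^{\alpha d^+}$ for $d>-\eta$.*

Let $I$ be the largest $i\le K_\delta$ such that

$$|b_\delta(t_j)-b(t_j)|\le h\ell/3\qquad\text{for all }0\le j<i.$$

By (3.1) and (2.2), $I\ge\ell$. For $1\le i\le I$, the window $J_i$ contains $\{|z|\le\ell/2\}$ and is contained in $\{|z|<2\ell\}$. We prove both conclusions for $i\le I$, with bounds that do not depend on $I$, and then show that $I=K_\delta$.

**Step 1: the value function.** Let $\Delta_i=v_\delta(\cdot,t_i)-v(\cdot,t_i)$. Subtract $v(\cdot,t_i)$ from (3.3), and recall that $w\ge0$, with $w=0$ for $d\le0$. For $1\le i\le I$, this gives

$$\begin{aligned}\Delta_i&=0&&\text{if }d\le-\eta,&\qquad\Delta_i&\le(Q\Delta_{i-1}+r_i)^+&&\text{everywhere},\\ \Delta_i&\ge-w(\cdot,t_i)&&\text{if }z\le\ell/2,&\qquad\Delta_i&\ge Q\Delta_{i-1}+r_i&&\text{if }z\ge0.\end{aligned}\tag{3.11}$$

We use one comparison function for each error term in (3.10):

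$$\psi_i(x)=\sqrt{D^+}+M\chi_i(x),\qquad\theta_i(x)=2-\min(1,e^{-cz}).$$

Here $\chi_i(x)=e^{(\alpha^2+2)i\delta}(1+e^{-\alpha x})$, and $M$ is a constant to be chosen. Since $b$ is bounded, $\chi_i$ lies between two positive multiples of $e^{\alpha d^+}$.

Consider $\psi_i$ at a full step, with $d>-\eta$, so that $D>\eta$. Since $\mathrm Ee^{-\alpha hX}\le e^{\alpha^2\delta}$ for small $\delta$, we have $Q\chi_{i-1}\le(1-\delta)\chi_i$. In one step, $D$ changes by $V=b(t_{i-1})-b(t_i)-hX$, where

$$\mathrm EV\le L\delta,\qquad\mathrm EV^2\ge\delta,\qquad\mathrm E|V|^3\le C\delta h.$$

Apply the inequality $\sqrt{(1+y)^+}\le1+\frac12y-\frac18y^2+C|y|^3$, valid for all real $y$, to $y=V/D$. Because $h/D\le\ell^{-2}$, the cubic term is small compared with the quadratic one, and

$$\psi_i-Q\psi_{i-1}\ge\delta\big(\tfrac19D^{-3/2}-\tfrac L2D^{-1/2}+M\chi_i\big)\ge C_0\delta\omega.\tag{3.12}$$

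The last inequality holds for large $M$, since $\frac19D^{-3/2}-\frac L2D^{-1/2}-C_0D^{-5/4}$ is bounded below on $(0,\infty)$. By (3.1), we may also take $M$ so large that $|\Delta_0|\le\delta\psi_0$.

Now consider $\theta_i$. As $\mathrm Ee^{cX}>1$, there is a $z_0>0$ with $\mu:=\mathrm Ee^{c\min(X,z_0)}>1$. For $z\ge z_0$,

$$\mathrm E\min(1,e^{-c(z-X)})=e^{-cz}\,\mathrm Ee^{c\min(X,z)}\ge\mu e^{-cz}.$$

The motion of the boundary during one step changes $z$ by at most $Lh$. Hence, for small $\delta$,

$$\theta_i-Q\theta_{i-1}\ge(\mu e^{-cLh}-1)e^{-cz}\ge\tfrac12(\mu-1)e^{-cz}\qquad\text{for }z\ge z_0.\tag{3.13}$$

Choose a constant $N$ such that $\frac12N(\mu-1)\ge C_0$ and, using Lemma 2.2(a), such that $w(x,t_i)\le N\delta$ whenever $z\le z_0$. We claim that

$$-\delta(\psi_i+N\theta_i)\le\Delta_i\le\delta\psi_i\tag{3.14}$$

for $i=0$ and for all full steps $i\le I$. The case $i=0$ holds by the choice of $M$. Suppose that (3.14) holds at $i-1$.

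The upper bound at $i$ is trivial for $d\le-\eta$. For $d>-\eta$, it follows from (3.11), because (3.10) and (3.12) give

$$Q\Delta_{i-1}+r_i\le\delta Q\psi_{i-1}+C_0\delta^2\omega\le\delta\psi_i.$$

The lower bound holds for $z\le z_0$ because $\Delta_i\ge-w\ge-N\delta$ there and $\theta_i\ge1$. For $z>z_0$, (3.10)–(3.13) give

$$-\Delta_i\le\delta(Q\psi_{i-1}+C_0\delta\omega)+\delta(NQ\theta_{i-1}+C_0e^{-cz})\le\delta(\psi_i+N\theta_i).$$

This proves (3.14).

If $I=K_\delta$ and the last step is short, we use instead the inequality $|\Delta_i|\le Q|\Delta_{i-1}|+|r_i|$, which follows from (3.11), together with Lemma 3.3(c). In all cases,

$$|\Delta_i(x)|\le C\delta e^{\alpha d^+},\qquad0\le i\le I.\tag{3.15}$$

**Step 2: the boundary.** Fix $\varepsilon>0$. Let $i$ be a full step with $\ell\le i\le I$, and put $a=a(t_i)$. By (A4) and continuity, $a$ is bounded away from zero. All the $o(1)$ terms below are uniform in $i$.

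For $i-\ell\le j\le i$, define

$$f_j(z)=\frac{(v_\delta-g)(b(t_i)-hz,\,t_j)}{a\delta}\quad\text{for }|z|\le2\ell^2,$$

and $f_j(z)=W(z)$ otherwise. Since $v_\delta-g=\Delta_j+w$ at time $t_j$, (3.15) and Lemmas 3.1 and 3.3(a) show that

$$|f_j-W|\le A\quad\text{on }\mathbb R,$$

with $A$ independent of $\delta$, $i$ and $j$.

Let $i-\ell+1\le j\le i$ and $x=b(t_i)-hz$. Write $v_\delta=g+(v_\delta-g)$ and apply Lemma 3.3(a) to the first term. Uniformly for $|z|\le\ell^2$, we obtain

$$\frac{Qv_\delta(\cdot,t_{j-1})(x)-g(x,t_j)}{a\delta}=\mathcal Pf_{j-1}(z)-1+o(1).\tag{3.16}$$

The event $|X|>\ell^2$ contributes $o(1)$ to both sides, by (3.9), (3.15) and the growth bounds on $v$ and $g$. Any bounded set of values of $z$ corresponds to points of $J_j$ once $\delta$ is small. Thus (3.3) and (3.16) give

$$f_j=\Gamma f_{j-1}+o(1)\quad\text{uniformly on bounded sets}.$$

Fix $n$ and $\gamma$ as in Lemma 3.2; they do not depend on $\delta$. Put $f=f_{i-n-1}$ and $\phi_k=|f_{i-n-1+k}-\Gamma^kf|$ for $0\le k\le n$. Then $\phi_0=0$ and $\phi_k\le2A$. By (3.8), $\phi_k\le\mathcal P\phi_{k-1}+o(1)$ uniformly on bounded sets.

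If uniformly bounded functions tend to zero uniformly on bounded sets, so do their images under $\mathcal P$. Induction on $k$ therefore yields

$$\mathcal Pf_{i-1}=\mathcal P\Gamma^nf+o(1)\quad\text{uniformly on bounded sets}.$$

Choose $z_1>\rho+\varepsilon$ with $W(z_1)\ge A+1$, and take $j=i$ in (3.16). By Lemma 3.2, for small $\delta$ its left side is negative at $z=\rho-\varepsilon$ and positive on $[\rho+\varepsilon,z_1]$. It is also positive on $[z_1,\ell^2]$, where

$$\mathcal Pf_{i-1}-1\ge\mathcal PW-1-A=W-A\ge1.$$

Hence the set in (3.4) contains $b(t_i)-(\rho-\varepsilon)h$, and it contains no point at or below $b(t_i)-(\rho+\varepsilon)h$. Consequently,

$$|b_\delta(t_i)-b(t_i)+\rho h|\le\varepsilon h.\tag{3.17}$$

**Step 3: conclusion.** Suppose that $I<K_\delta$. Then step $I$ is full, and (3.17) with $\varepsilon=1$ gives

$$|b_\delta(t_I)-b(t_I)|\le(\rho+1)h\le h\ell/3$$

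for small $\delta$. This contradicts the maximality of $I$. So $I=K_\delta$, and (3.15) and (3.17) prove (3.5) and (3.6). ∎

## Appendix A

*Proof of Lemma 3.3.* For (a), put $d'=b(s)-x$. By (2.2),

$$d'=hy+O(\ell\delta),\qquad|d'|\le3\eta,\qquad a(s)=a(t)+O(\eta),\qquad G(x,s)=-a(t)+O(\eta).$$

Lemma 2.2(a) then gives

$$w(x,s)=a(s)q(d')+O(\eta^3\ell)=\delta a(t)q(y)+O(\eta^3\ell).$$

Since $\eta^3\ell=\delta^{3/2}\ell^7$, this is the first expansion.

Next let $s\le s'\le\min(s+\delta,T)$. On $|X|\le\ell^2$, Taylor's formula and (A3) give

$$g(x+hX,s')=g+hXg_x+\tfrac12\delta X^2g_{xx}+(s'-s)g_t+O\big(h^3(1+|X|^3)\big),$$

where the terms on the right are evaluated at $(x,s)$. Taking expectations, and using (A2) and (3.9) on the complementary event, we get

$$Qg(\cdot,s')(x)-g(x,s)=\tfrac12\delta g_{xx}+(s'-s)g_t+O(h^3).\tag{A.1}$$

For $s'=s+\delta$, the right side is $\delta G(x,s)+O(h^3)$. This completes the proof of (a).

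For (b) and (c), suppose first that $|d|\le\eta$. By (a) and (3.9),

$$Qw(\cdot,t_{i-1})(x)-w(x,t_i)=\delta a(t_i)\{\mathcal Pq(z)-q(z)\}+O(\delta^{3/2}\ell^7).\tag{A.2}$$

As $q$ is convex and $q'$ is $2$-Lipschitz, $0\le\mathcal Pq-q\le1$. Adding (A.1) and (A.2) therefore proves (c) in this range. At a full step, the same sum is

$$r_i(x)=\delta a(t_i)\{\mathcal Pq(z)-q(z)-1\}+O(\delta^{3/2}\ell^7).$$

The expression in braces lies in $[-1,0]$, and for $z\ge0$ it equals $-\mathrm E((X-z)^+)^2$. So it lies in $[-Ce^{-cz},0]$ for every $z$. The remainder is $O(\delta^2\omega)$, because $D\le3\eta$ and $\delta^2\eta^{-5/4}=\delta^{11/8}\ell^{-5/2}$. This proves (b) for $|d|\le\eta$.

Now suppose that $d>\eta$, and put $\Omega=d^{-1}+e^{\alpha d}$. On the rectangle $|x'-x|\le\eta/2$, $t_i\le t'\le t_{i-1}$, we have $d/3\le b(t')-x'\le d+1$. By Lemma 2.2(b), the space derivatives of $v$ up to order four are $O(\Omega)$ there, and so is $v_{tt}=\frac14v_{xxxx}$.

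Lemma 2.2(b) and (A2) also give $|v(x+hX,t_{i-1})|\le Ce^{\alpha d+c|X|}$. By (3.9), the event $|X|>\ell^2/2$ therefore contributes $O(\delta^2\Omega)$ to the expectation of this function and of its cubic Taylor polynomial. Using $\mathrm EX=\mathrm EX^3=0$ and $v_t=-\frac12v_{xx}$, we obtain

$$\begin{aligned}Qv(\cdot,t_{i-1})(x)&=v(x,t_{i-1})+\tfrac12\delta\,v_{xx}(x,t_{i-1})+O(\delta^2\Omega),\\ v(x,t_i)&=v(x,t_{i-1})+\tfrac12(t_{i-1}-t_i)\,v_{xx}(x,t_{i-1})+O(\delta^2\Omega).\end{aligned}$$

At a full step the difference is $O(\delta^2\Omega)$, and $\Omega\le C\omega$ because $1/d\le3/D$. This proves (b). At any step the difference is $O(\delta e^{\alpha d})$, because $|v_{xx}|\le Ce^{\alpha d}$ and $\delta/d\le1$. This proves (c). ∎
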